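\documentclass{ifacconf}
\usepackage{amsmath,mathtools,amssymb}
\usepackage{natbib}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Stability of Real-Time Methods for Constrained NMPC with a
Tightened Euler Discretization on Nonuniform Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One convex quadratic program per sample is shown to stabilize a nonlinear
system under hard, possibly nonconvex, state and input constraints, using a
prediction grid that is fixed and arbitrarily spaced. The data must be
smooth, the stage cost nonnegative, the constraint set compact, the
equilibrium strictly feasible and its linearization stabilizable. The
underlying nonlinear program is an explicit Euler discretization with
back-offs, additional bounds and a rate penalty. For all sufficiently short
sampling times, and from every feasible initial guess, the constraints hold
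in continuous time and the nominal system-optimizer dynamics are
exponentially stable. No uniqueness of solutions, constraint qualification,
second order condition or contraction of the optimizer is assumed. On a
coarse grid the feasible set may be a small neighborhood of the equilibrium.
With a long horizon and a fine grid it covers any given compact set of
states that can be steered to the equilibrium strictly inside the
constraints.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A nonlinear model predictive controller (NMPC) obtains its input from a
nonlinear program (NLP), which results from discretizing an optimal control
problem on a time grid. Two shortcuts make this affordable for fast systems.
The first is to carry out only one iteration of the optimizer per sample, as
in the real-time iteration of \cite{Diehl2002}. The second is to predict on
a grid that is coarser than the sampling time and often nonuniform
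\citep{Frey2024}.

The first shortcut is analyzed in \citep{Zanelli2019} and, with
inequalities, in \citep{Zanelli2021}. There, a fixed NLP is tracked by a
Q-linearly convergent optimizer, and stability follows for short sampling
times $T$. Besides contraction, these results need a Lipschitz solution map
and a Lyapunov function that decreases under the ideal feedback for
\emph{every} small $T$. For the value function, the usual argument does not
give this decrease, because a plan shifted by less than one interval no
longer fits the grid. Finding conditions for it is left open in
\citep{Zanelli2019}. The related results of \cite{LiaoMcPherson2020} and
\cite{Chen2025} also start from a stable ideal loop and a contracting
optimizer.

The second shortcut is studied by \cite{Gautam2023}, who prove local
stability for exact solutions, assuming strong regularity and a sufficiently
fine uniform grid. \cite{Bruedigam2021} obtain recursive feasibility with
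two step sizes from control invariant sets. The shift argument can also be
restored by letting the grid move with time \citep{Cagienard2007} or, for
linear systems, by shift-invariant basis functions \citep{Muehlebach2016}.
Once a shift is available, a feasible plan of decreasing cost is enough for
stability \citep{Scokaert1999}. Closest to our aim, \cite{DeHaan2007}
stabilize nonconvex problems with a continuous-time descent law. They use a
moving grid with resets and exact continuous-time predictions.

In this paper, we construct an NLP that does not depend on time or on $T$,
has finitely many constraints, and evaluates the model once per interval.
The system has to satisfy only Assumptions~\ref{ass:data}
and~\ref{ass:stab}, which ask for smooth data, a nonnegative cost, compact
constraints that hold strictly at the origin, and a stabilizable
linearization. On every grid, for suitable design parameters and all
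sufficiently small $T$, we prove the following.
\begin{itemize}
\item One full step of a convex quadratic program (QP) per sample, without
shifting or line search, gives exponential stability and constraint
satisfaction from every feasible initial guess (Theorem~\ref{thm:main}).
This is the main result.
\item The value function has the Lyapunov decrease assumed in
\citep{Zanelli2019} and, for inputs near the optimal one, the second order
growth assumed there (Corollary~\ref{cor:value}).
\item A Q-linearly convergent optimizer, started near any Lipschitz branch
of stationary points with bounded multipliers, is stabilizing on compact
sublevel sets of the cost along that branch (Theorem~\ref{thm:qlin}). The
branch need not be optimal.
\end{itemize}
On coarse grids the design restricts the size of the plan.
Theorem~\ref{thm:region} shows that, for strictly admissible trajectories,
the resulting loss of domain and cost vanishes with long horizons and fine
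grids. For linear systems with convex data, a variant needs no tightening
and allows any $T$ up to the shortest interval
(Proposition~\ref{prop:linear}).

The proofs rest on one observation. If every node of an explicit Euler plan
advances for a time $T$ along its own slope, it lands on the segment that
joins it to the next node. For linear dynamics the result is again an Euler
plan on the same grid. For nonlinear dynamics the defect is quadratic in the
increments of the plan. The link between Euler steps and convex invariant
sets is classical \citep{Blanchini1999}. We absorb the defect by Lipschitz
back-offs, as in \citep{Limon2002}, and by weights that grow along the
horizon, as in \citep{Baumgaertner2023}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the norms it induces,
$\norm{\cdot}_\infty$ for the maximum norm, $(x,u)$ for stacked vectors and
$\mathbb{I}$ for the identity. Vector inequalities hold componentwise, and a
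scalar that is added to or compared with a vector acts on every component.

The letter $C$ stands for constants that depend only on the data
$\phi,l,g,K,P,\bar m,T_f$ introduced below. Constants written $\tilde C$ may
also depend on the grid, the design parameters and the optimizer. Both may
change from line to line, and neither depends on $T$.

\section{System and Optimizer Dynamics}
We regard the system $\dot x=\phi(x,u)$, with $x\in\R^{n_x}$ and
$u\in\R^{n_u}$. The pair $y=(x,u)$ incurs the cost $l(y)$ and has to remain
in $\mathbb{Y}:=\{y: g(y)\le0\}$.

\begin{assum}[Data]\label{ass:data}
The functions $\phi$, $l$ and $g$ are twice continuously differentiable,
with $\phi(0)=0$, $l(0)=0$ and $g(0)<0$. The set $\mathbb{Y}$ is compact and
$l\ge0$ on $\mathbb{Y}$. The first derivatives of $\phi$ and $g$, and the
second derivatives of all three functions, are bounded in norm by $L$.
\end{assum}
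The global bounds can always be arranged by changing the functions outside a
neighborhood of $\mathbb{Y}$. Since the origin is an interior minimizer of
$l$, we have $\norm{\nabla l(y)}\le L\norm{y}$.

\begin{assum}[Stabilizability]\label{ass:stab}
The linearization of $\phi$ at the origin is stabilizable.
\end{assum}

\subsection{System Dynamics}
\begin{defn}[System Dynamics]
Let $\psi(t;x,u)$ be the state reached from $x$ after time $t$ under the
constant input $u$. With sampling time $T>0$, the system evolves as
$x_+=\psi(T;x,u)$.
\end{defn}

The terminal ingredients are those of \cite{Chen1998}, built for the system
extended by $\dot u=v$. By the Hautus test, its linearization is
stabilizable. Choose $K$ such that
\[
f^K(y):=(\phi(y),Ky)
\]
has a Hurwitz Jacobian at the origin. Let $m(y):=y^\top Py$, with
$P\succ0$, be a large multiple of a strict quadratic Lyapunov function for
that Jacobian. Then there are $\bar m,\bar g>0$ such that $m(y)\le\bar m$
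implies
\begin{subequations}
\begin{gather}
\nabla m(y)^\top f^K(y)+l(y)+\norm{f^K(y)}^2+2\norm{y}^2\le0,
\label{eq:term1}\\
g(y)\le-\bar g,\qquad \norm{(y,Ky)}_\infty\le\tfrac12 .\label{eq:term2}
\end{gather}
\end{subequations}

\subsection{Discretized Problem}
Fix a horizon $T_f$ and any grid $0=t_0<\dots<t_N=T_f$. Define
\[
h_k:=t_{k+1}-t_k,\qquad \tau_k:=\sum_{j<k}h_j^2,\qquad \tau:=\tau_N,
\]
and $h_{\min}:=\min_kh_k$. The decision variable is $z=(u_0,\dots,u_N)$.
Together with $x$, it determines the predicted states
\[
s_0=x,\qquad s_{k+1}=s_k+h_k\phi(s_k,u_k),
\]
and the nodes $y_k:=(s_k,u_k)$. The input rates are
$v_k:=(u_{k+1}-u_k)/h_k$ for $k<N$ and $v_N:=Ky_N$. With the slopes
$f_k:=(\phi(y_k),v_k)$, we have $y_{k+1}=y_k+h_kf_k$ and $f_N=f^K(y_N)$.

There are two design parameters, a weight $\gamma\ge1$ and a radius $r>0$.
Set
\begin{align*}
r_*&:=\min\{r,1\}, & \beta_k&:=\gamma r^2(\tau_k+\tau+\tau t_k),\\
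\delta&:=r^2\tau, & b_k&:=r\,\big(1-t_k/(2T_f)\big).
\end{align*}
The objective is
\begin{equation}\label{eq:J}
\begin{aligned}
J(x,z):={}&\sum_{k<N}h_k\big(l(y_k)+\gamma\tau_{k+1}\norm{f_k}^2\big)\\
&+(1+\gamma\tau)\,m(y_N),
\end{aligned}
\end{equation}
and the NLP reads
\begin{subequations}\label{eq:nlp}
\begin{align}
\min_z\quad&J(x,z)\\
\text{s.t.}\quad&g(y_k)+\beta_k\le0,&&k<N,\label{eq:path}\\
&\norm{(y_k,v_k)}_\infty\le b_k,&&k<N,\label{eq:box}\\
&m(y_N)\le\bar m r_*^2.\label{eq:end}
\end{align}
\end{subequations}
We write \eqref{eq:box} as upper and lower bounds on each component, and
collect all constraints as $G(x,z)\le0$. Both $J$ and $G$ are twice
continuously differentiable. The set of feasible pairs,
\[
\Sigma:=\{\xi=(x,z):G(x,z)\le0\},
\]
is compact. Its projection on the state is denoted by $\mathbb{X}$.

\subsection{Optimizer Dynamics}
By compactness there is a $\Lambda>0$ with the following property. If $F$ is
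$J$ or a component of $G$, if $(x,z)$ is within distance one of $\Sigma$,
and if $\norm{p}_\infty\le1$, then
\begin{equation}\label{eq:taylor}
|F(x,z+p)-F(x,z)-\nabla_zF(x,z)^\top p|
\le\tfrac{\Lambda}{2}\norm{p}_\infty^2 .
\end{equation}
Let $H=H(x,z)$ be any symmetric matrix with
$\Lambda\mathbb{I}\preceq H\preceq\bar\Lambda\mathbb{I}$, where
$\bar\Lambda$ is fixed. A regularized Gauss-Newton Hessian is one choice.
Set $\eta:=\delta^2/(2r)$ and $\bar\rho:=\min\{1,2\eta/\Lambda\}$.

\begin{defn}[Optimizer Dynamics]\label{def:opt}
Let $\varphi(x,z):=z+p$, where $p$ is obtained from the QP
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{p,\rho}\quad&\nabla_zJ(x,z)^\top p+\tfrac12p^\top Hp\\
\text{s.t.}\quad&G(x,z)+\nabla_zG(x,z)^\top p+\eta\rho\le0,\\
&\norm{p}_\infty\le\rho\le\bar\rho .
\end{aligned}
\end{equation}
\end{defn}
Whenever \eqref{eq:qp} is feasible, the optimal $p$ exists and is unique.
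The term $\eta\rho$ tilts the step into the feasible set, an idea taken from
feasible sequential quadratic programming \citep{Lawrence2001}.

\section{Combined Dynamics and Shift Estimates}
\begin{defn}[System-Optimizer Dynamics]
The first input $u_0$ of the iterate $z$ is applied, and $\xi=(x,z)$ evolves
as
\begin{equation}\label{eq:loop}
x_+=\psi(T;x,u_0),\qquad z_+=\varphi(x_+,z).
\end{equation}
\end{defn}
We will compare $z_+$ with the following candidate, which the controller
never computes.

\begin{defn}[Fractional Shift]
For $(x,z)\in\Sigma$, let
\[
z':=(u_0+Tv_0,\dots,u_N+Tv_N).
\]
\end{defn}

\subsection{Perturbed Feasibility and Cost Decrease}
\begin{lem}[Shift]\label{lem:shift}
Let Assumptions~\ref{ass:data} and~\ref{ass:stab} hold and fix $T_f$. There
exist $\gamma\ge1$ and $c\in(0,1]$, independent of the grid, such that the
following is true for every grid and every $r$ with
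\begin{equation}\label{eq:design}
\delta\le c\,r_* .
\end{equation}
The origin is interior to $\Sigma$. Moreover, let $\xi=(x,z)\in\Sigma$,
$0<T\le\min\{c,h_{\min}\}$, $\norm{d}\le\delta$ and
\[
x':=x+T(\phi(y_0)+d).
\]
Then
\begin{align}
G(x',z')&\le-T\delta^2,\label{eq:shiftG}\\
\frac{J(x',z')-J(x,z)}{T}&\le-l(y_0)-\frac{\norm{\xi}^2}{(N+1)^2}
+\tilde C\norm{d}^2.\label{eq:shiftJ}
\end{align}
\end{lem}
\begin{pf}
The proof imposes finitely many lower bounds on $\gamma$ that depend only on
the data, and finitely many upper bounds on $c$ that depend only on the data
and $\gamma$. Thus $\gamma$ is chosen first and $c$ second.

We require $\gamma c(2+T_f)<\bar g$, so that
$\beta_k\le\beta_N=\gamma\delta(2+T_f)<\bar g$. This gives $G(0,0)<0$. By
\eqref{eq:term2} and homogeneity of $m$, it also shows that \eqref{eq:end}
implies \eqref{eq:path} and \eqref{eq:box} for $k=N$. Define
\[
Y:=\max_{k\le N}\norm{y_k},\qquad D:=\sum_{k<N}h_k^2\norm{f_k}^2 .
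\]
The bounds \eqref{eq:box} and compactness of $\mathbb{Y}$ give
\begin{equation}\label{eq:apriori}
Y\le Cr_*,\qquad\norm{f_k}\le Cr,\qquad D\le C\delta .
\end{equation}
Since $Y\le\norm{y_N}+\sum_{k<N}h_k\norm{f_k}$, the Cauchy-Schwarz
inequality yields
\begin{equation}\label{eq:cs}
\frac{\norm{\xi}^2}{N+1}\le Y^2\le(N+1)\big(D+\norm{y_N}^2\big).
\end{equation}

\emph{Step 1: the shifted plan.} Primes mark the quantities generated by
$(x',z')$. Define $e_k$ by $s_k'=s_k+T\phi(y_k)+Te_k$, so that $e_0=d$ and
\[
y_k'=y_k+Tf_k+T(e_k,0),\qquad k\le N.
\]
For $k<N$, let $\theta_k:=T/h_k\in(0,1]$. Then
\begin{subequations}
\begin{align}
y_k'&=\hat y_k+T(e_k,0),\quad
\hat y_k:=(1-\theta_k)y_k+\theta_ky_{k+1},\label{eq:ymix}\\
f_k'&=(1-\theta_k)f_k+\theta_kf_{k+1}+\theta_k(e_{k+1}-e_k,0),
\label{eq:fmix}
\end{align}
\end{subequations}
where the second identity follows from $f_k'=(y_{k+1}'-y_k')/h_k$. For
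$F\in\{\phi,g,l\}$, the error of linear interpolation satisfies
\begin{equation}\label{eq:interp}
\begin{aligned}
\norm{F(\hat y_k)-(1-\theta_k)F(y_k)-\theta_kF(y_{k+1})}\qquad\\
\le\tfrac L2\theta_kh_k^2\norm{f_k}^2 .
\end{aligned}
\end{equation}
The state part of $f_k'$ is $\phi(y_k')$, which is within $LT\norm{e_k}$ of
$\phi(\hat y_k)$. Comparing \eqref{eq:fmix} with \eqref{eq:interp} and
dividing by $\theta_k$, we obtain
\[
\norm{e_{k+1}-e_k}\le Lh_k\norm{e_k}+\tfrac L2h_k^2\norm{f_k}^2 .
\]
The sums $\epsilon_k:=\norm{e_0}+\sum_{j<k}\norm{e_{j+1}-e_j}$ bound
$\norm{e_k}$ and therefore obey
$\epsilon_{k+1}\le(1+Lh_k)\epsilon_k+\frac L2h_k^2\norm{f_k}^2$. Hence
\begin{equation}\label{eq:eps}
\epsilon:=\epsilon_N\le e^{LT_f}\big(\norm{d}+\tfrac L2D\big)\le C\delta .
\end{equation}

\emph{Step 2: the constraints.} Let $k<N$. We have
$\theta_k(\beta_{k+1}-\beta_k)=T\gamma(r^2h_k+\delta)$. Using
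\eqref{eq:path} at $k$ and $k+1$, together with \eqref{eq:apriori},
\eqref{eq:ymix}, \eqref{eq:interp} and \eqref{eq:eps}, we find
\[
g(y_k')+\beta_k\le-T(\gamma-C)(r^2h_k+\delta)\le-T\delta
\]
for $\gamma\ge C+1$.

By \eqref{eq:ymix} and the input part of \eqref{eq:fmix}, the vector
$(y_k',v_k')$ is within $T\epsilon$ of
$(1-\theta_k)(y_k,v_k)+\theta_k(y_{k+1},v_{k+1})$. Thus
\[
\norm{(y_k',v_k')}_\infty\le b_k-\frac{Tr}{2T_f}+CT\delta\le b_k-T\delta
\]
for small $c$, because $\delta\le cr$.

For the terminal constraint, put $w:=f_N+(e_N,0)$. Then
$m(y_N')=m(y_N)+T\nabla m(y_N)^\top w+T^2m(w)$. We use \eqref{eq:term1} and
the bounds
\begin{align*}
\nabla m(y_N)^\top(e_N,0)&\le\tfrac14\norm{y_N}^2+C\epsilon^2,\\
m(w)&\le C\norm{y_N}^2+C\epsilon^2 .
\end{align*}
Since $T\le c$, for small $c$ they give
\begin{equation}\label{eq:mdec}
\begin{aligned}
m(y_N')\le{}&m(y_N)+CT\epsilon^2\\
&-T\big(l(y_N)+\norm{f_N}^2+\tfrac32\norm{y_N}^2\big).
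\end{aligned}
\end{equation}
Recall that $l(y_N)\ge0$ and $\delta^2\le c^2r_*^2$. Again for small $c$,
\[
m(y_N')\le\Big(1-\frac{T}{\norm{P}}\Big)\bar mr_*^2+CT\delta^2
\le\bar mr_*^2-T\delta^2 .
\]
As $\delta\le1$, the three estimates prove \eqref{eq:shiftG}.

\emph{Step 3: the cost.} For $k<N$, both $\hat y_k$ and $y_k'$ have norm at
most $Y+\epsilon$. Hence $l(y_k')-l(\hat y_k)\le L(Y+\epsilon)T\epsilon$.
Applying \eqref{eq:interp} to $l$ and using $h_k\theta_k=T$, the sum
telescopes:
\begin{equation}\label{eq:ldec}
\begin{aligned}
&\frac1T\sum_{k<N}h_k\big(l(y_k')-l(y_k)\big)\\
&\qquad\le l(y_N)-l(y_0)+\tfrac L2D+C(Y+\epsilon)\epsilon .
\end{aligned}
\end{equation}
For the rate penalty, \eqref{eq:fmix}, convexity and the inequality
$\norm{a}^2\le\norm{b}^2+2a^\top(a-b)$ give
\begin{align*}
\norm{f_k'}^2\le{}&(1-\theta_k)\norm{f_k}^2+\theta_k\norm{f_{k+1}}^2\\
&+2\theta_k\norm{\phi(y_k')}\,\norm{e_{k+1}-e_k}.
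\end{align*}
Since $\tau_{k+1}-\tau_k=h_k^2$, summation by parts shows that
\[
\sum_{k<N}\tau_{k+1}\big(\norm{f_{k+1}}^2-\norm{f_k}^2\big)
=\tau\norm{f_N}^2-D .
\]
With $\norm{\phi(y_k')}\le L(Y+\epsilon)$, it follows that
\begin{equation}\label{eq:fdec}
\begin{aligned}
&\frac1T\sum_{k<N}h_k\tau_{k+1}\big(\norm{f_k'}^2-\norm{f_k}^2\big)\\
&\qquad\le\tau\norm{f_N}^2-D+2L\tau(Y+\epsilon)\epsilon .
\end{aligned}
\end{equation}
Let $\Delta$ be the left-hand side of \eqref{eq:shiftJ}. We add
\eqref{eq:mdec}, \eqref{eq:ldec} and \eqref{eq:fdec} with the weights in
\eqref{eq:J}. The terminal decrease absorbs $l(y_N)$ and
$\gamma\tau\norm{f_N}^2$, which leaves
\begin{align*}
\Delta\le{}&-l(y_0)-(\gamma-\tfrac L2)D-\tfrac32\norm{y_N}^2\\
&+C(1+\gamma\tau)(Y+\epsilon)\epsilon .
\end{align*}
Each of $Y$, $D$ and $\norm{d}$ is at most $Cr_*$, so \eqref{eq:eps} implies
\[
(Y+\epsilon)\epsilon\le C\big(r_*D+Y\norm{d}+\norm{d}^2\big).
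\]
Condition \eqref{eq:design} gives $\tau r_*\le c$. The total coefficient of
$D$ is therefore at most $-\gamma+L/2+C+C\gamma c$. It is at most $-3/2$ if
$\gamma\ge L+2C+3$ and $Cc\le1/2$. Then
\begin{align*}
\Delta\le{}&-l(y_0)-\tfrac32\big(D+\norm{y_N}^2\big)\\
&+\tilde C\big(Y\norm{d}+\norm{d}^2\big).
\end{align*}
By \eqref{eq:cs} and Young's inequality, the term in $Y\norm{d}$ is at most
$\frac12(D+\norm{y_N}^2)+\tilde C\norm{d}^2$. A second use of \eqref{eq:cs}
gives \eqref{eq:shiftJ}. \qed
\end{pf}

\begin{assum}[Design]\label{ass:design}
The constants $\gamma$ and $c$ are those of Lemma~\ref{lem:shift}, and $r$
satisfies \eqref{eq:design}.
\end{assum}

\begin{rem}
Assumption~\ref{ass:design} excludes no grid, since it holds for all
$r\le\min\{1,c/\tau\}$. If $\tau\le c$, it holds for all
$r\le\sqrt{c/\tau}$. For fixed $r$, the back-offs and the added weights are
of order $\tau\le T_f\max_kh_k$.
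\end{rem}

\subsection{Perturbed Lyapunov Decrease}
We now pass to the sampled system, and allow the applied input to differ
from $u_0$.

\begin{prop}\label{prop:sampled}
Let Assumptions~\ref{ass:data}, \ref{ass:stab} and~\ref{ass:design} hold.
There are positive constants $a_1,a_2,a_3,\mu,r_u$ and $T_1$ such that, for
all $\xi=(x,z)\in\Sigma$,
\begin{equation}\label{eq:sandwich}
a_1\norm{\xi}^2\le J(\xi)\le a_2\norm{\xi}^2 .
\end{equation}
Moreover, let $T\le T_1$ and $\omega:=\norm{u-u_0}\le r_u$, and write
$y(t):=(\psi(t;x,u),u)$ and $x_+:=\psi(T;x,u)$. Then $y(t)\in\mathbb{Y}$ for
all $t\in[0,T]$, and
\begin{gather}
G(x_+,z')\le-T\delta^2,\label{eq:sampG}\\
\begin{aligned}
J(x_+,z')+\int_0^Tl(y(t))\,\mathrm{d}t\qquad\qquad\\
\le J(\xi)-Ta_3\norm{\xi}^2+T\mu\omega^2,
\end{aligned}\label{eq:sampJ}\\
\norm{x_+-x}+\norm{z'-z}\le\tilde CT(\norm{\xi}+\omega).\label{eq:sampD}
\end{gather}
\end{prop}
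\begin{pf}
Since $l(y_k)\ge0$ and $\tau_{k+1}\ge h_k^2$, we have
$J\ge\gamma h_{\min}D+m(y_N)$. With \eqref{eq:cs}, this gives the lower
bound in \eqref{eq:sandwich}. The upper bound holds because
$l(y)\le\frac L2\norm{y}^2$ and because all $y_k$ and $f_k$ are Lipschitz
functions of $\xi$ that vanish at zero. The latter fact also gives
$\norm{z'-z}\le\tilde CT\norm{\xi}$.

For $t\le T\le1$, Gronwall's inequality gives
$\norm{\psi(t;x,u)-x}\le CT\norm{(x,u)}$. This proves \eqref{eq:sampD} and
\[
q:=\max_{t\le T}\norm{y(t)-y_0}\le C(\omega+T\norm{\xi}).
\]
Choose $r_u$ and $T_1\le\min\{c,h_{\min}\}$ so small that $Lq\le\delta$ for
all $\xi\in\Sigma$. As $\beta_0=\gamma\delta\ge\delta$, we get
$g(y(t))\le-\beta_0+Lq\le0$.

Next, $x_+=x+T(\phi(y_0)+d)$, where $d$ is the mean of
$\phi(y(t))-\phi(y_0)$ over $[0,T]$. Thus $\norm{d}\le Lq\le\delta$, and
Lemma~\ref{lem:shift} gives \eqref{eq:sampG}. Finally,
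$l(y(t))\le l(y_0)+L(\norm{\xi}+q)q$. By \eqref{eq:shiftJ}, the left-hand
side of \eqref{eq:sampJ} is at most
\[
J(\xi)-\frac{T\norm{\xi}^2}{(N+1)^2}
+\tilde CT\big(T\norm{\xi}^2+\omega\norm{\xi}+\omega^2\big).
\]
After reducing $T_1$, Young's inequality gives \eqref{eq:sampJ} with
$a_3=\frac12(N+1)^{-2}$. \qed
\end{pf}

The next statement supplies, for the NLP \eqref{eq:nlp}, the two hypotheses
that \cite{Zanelli2019} place on the value function. The growth estimate is
obtained for inputs near the optimal one, which is how it is used there.
Minimizers need not be unique or depend continuously on $x$.

\begin{cor}\label{cor:value}
Let Assumptions~\ref{ass:data}, \ref{ass:stab} and~\ref{ass:design} hold,
and let $V^*$ be the optimal value of \eqref{eq:nlp}. Then
$a_1\norm{x}^2\le V^*(x)\le\tilde C\norm{x}^2$ on $\mathbb{X}$. Let $\bar u$
be the first input of any minimizer at $x\in\mathbb{X}$. If $T\le T_1$ and
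$\norm{u-\bar u}\le r_u$, then $x_+=\psi(T;x,u)$ is in $\mathbb{X}$ and
\[
V^*(x_+)-V^*(x)\le-Ta_3\norm{x}^2+T\mu\norm{u-\bar u}^2 .
\]
\end{cor}
\begin{pf}
For small $x$ the point $z=0$ is feasible, and $V^*$ is bounded on
$\mathbb{X}$. Together with \eqref{eq:sandwich}, this gives the bounds on
$V^*$. The rest is \eqref{eq:sampG} and \eqref{eq:sampJ}, applied to the
minimizer. \qed
\end{pf}

\section{Asymptotic Stability Results}
\subsection{One Quadratic Program per Sample}
The shifted plan lies at a distance of order $T$ from the current iterate.
Its feasibility margin and its cost decrease are of order $T$, while the
error of the QP model at that distance is of order $T^2$. This is why a
single local step is enough.

\begin{thm}[Exponential Stability]\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:stab} and~\ref{ass:design} hold,
and let $\varphi$ be the optimizer of Definition~\ref{def:opt}. There is a
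$T_2>0$, depending on the grid, such that the following holds for all
$T\le T_2$ and all $\xi_0\in\Sigma$.
\begin{enumerate}
\item[(i)] Every QP that occurs in \eqref{eq:loop} is feasible, and all
iterates $\xi_j$ lie in $\Sigma$.
\item[(ii)] The closed-loop trajectory satisfies $g(x(t),u(t))\le0$ for all
$t\ge0$.
\item[(iii)] With $\bar a:=a_3/(2a_2)$,
\[
\norm{\xi_j}^2\le\frac{a_2}{a_1}\,e^{-\bar a jT}\norm{\xi_0}^2 .
\]
\item[(iv)] $\int_0^\infty l(x(t),u(t))\,\mathrm{d}t\le J(\xi_0)$.
\end{enumerate}
Since $\Sigma$ is a neighborhood of the origin, the origin is exponentially
stable for the system-optimizer dynamics.
\end{thm}
\begin{pf}
Let $\xi=(x,z)\in\Sigma$ and apply Proposition~\ref{prop:sampled} with
$\omega=0$. Take $T\le T_1$ so small that $Tr\le\bar\rho$ and
$\norm{x_+-x}\le1$ for all $\xi\in\Sigma$. Then \eqref{eq:taylor} is valid
at $(x_+,z)$. Below, $J$, $G$ and their gradients are evaluated at that
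point unless arguments are shown. Note that
$\frac\Lambda2\rho^2\le\eta\rho$ for $0\le\rho\le\bar\rho$.

Let $p':=z'-z$ and $\rho':=Tr$. The bounds on $v_0,\dots,v_N$ give
$\norm{p'}_\infty\le\rho'$. By \eqref{eq:taylor} and \eqref{eq:sampG},
\begin{align*}
G+\nabla_zG^\top p'+\eta\rho'&\le G(x_+,z')+2\eta\rho'\\
&\le-T\delta^2+2\eta Tr=0 .
\end{align*}
Hence $(p',\rho')$ is feasible for the QP. Let $(p,\rho)$ be a solution.
Then
\[
G(x_+,z_+)\le G+\nabla_zG^\top p+\tfrac\Lambda2\rho^2\le0,
\]
so that $\xi_+\in\Sigma$. By induction we obtain (i), and
Proposition~\ref{prop:sampled} gives (ii).

We now use, in this order, \eqref{eq:taylor} with
$H\succeq\Lambda\mathbb{I}$, optimality of $p$, and \eqref{eq:taylor} again:
\begin{align*}
J(\xi_+)&\le J+\nabla_zJ^\top p+\tfrac12p^\top Hp\\
&\le J+\nabla_zJ^\top p'+\tfrac12p'^\top Hp'\\
&\le J(x_+,z')+\bar\Lambda\norm{p'}^2 .
\end{align*}
By \eqref{eq:sampD}, the last term is at most $\tilde CT^2\norm{\xi}^2$. If
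$\tilde CT\le a_3/2$, then \eqref{eq:sandwich} and \eqref{eq:sampJ} give
\[
J(\xi_+)+\int_0^Tl(y(t))\,\mathrm{d}t\le(1-T\bar a)J(\xi).
\]
Both terms on the left are nonnegative. Iterating this inequality proves
(iii), and summing it proves (iv). \qed
\end{pf}

\subsection{General Q-Linearly Convergent Optimizers}
Many solvers, including the standard real-time iteration, produce infeasible
iterates. Let $\zeta$ be the variable of such a solver. It contains $z$, and
may also contain states and multipliers. The closed loop is
\begin{equation}\label{eq:loop2}
x_+=\psi(T;x,u_0),\qquad\zeta_+=\hat\varphi(x_+,\zeta),
\end{equation}
where $u_0$ is read from $\zeta$.

\begin{assum}[Contraction to a Branch]\label{ass:branch}
A map $\bar\zeta$ is Lipschitz on a relatively open subset $\mathcal{O}$ of
$\mathbb{X}$. Its component $\bar z(x)$ is a Karush-Kuhn-Tucker point of
\eqref{eq:nlp}, with multipliers bounded uniformly in $x$. With
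$V(x):=J(x,\bar z(x))$, the set
$X_{\bar V}:=\{x\in\mathcal{O}:V(x)\le\bar V\}$ is nonempty and compact for
a given $\bar V>0$. There are $\kappa\in[0,1)$ and $\hat r>0$ such that
\[
\norm{\hat\varphi(x,\zeta)-\bar\zeta(x)}\le\kappa\norm{\zeta-\bar\zeta(x)}
\]
whenever $x\in\mathcal{O}$ and $\norm{\zeta-\bar\zeta(x)}\le\hat r$.
\end{assum}
Neither optimality of the branch nor stability of its feedback is assumed.

\begin{thm}\label{thm:qlin}
Let Assumptions~\ref{ass:data}, \ref{ass:stab}, \ref{ass:design}
and~\ref{ass:branch} hold, and write $E:=\norm{\zeta-\bar\zeta(x)}$. There
are $\bar E,T_3>0$ such that, for $T\le T_3$, the set
$\{x\in X_{\bar V},\,E\le\bar E\}$ is invariant for \eqref{eq:loop2}. On
this set, $g(x(t),u(t))\le0$ holds at all times, and the origin is
exponentially stable in the coordinates $(x,\zeta-\bar\zeta(x))$.
\end{thm}
\begin{pf}
Let $x\in X_{\bar V}$ and $E\le\bar E\le\min\{r_u,\hat r/2\}$. Apply
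Proposition~\ref{prop:sampled} to $\bar\xi:=(x,\bar z(x))$ and to the input
read from $\zeta$, so that $\omega\le E$. By \eqref{eq:sampG},
$x_+\in\mathbb{X}$. The compact sets $X_{\bar V}$ and
$\mathbb{X}\setminus\mathcal{O}$ are disjoint, so \eqref{eq:sampD} gives
$x_+\in\mathcal{O}$ for small $T$.

Consider the Lagrangian of \eqref{eq:nlp} at $x_+$, with the multipliers of
$\bar z(x_+)$. At $\bar z(x_+)$ it has value $V(x_+)$ and zero gradient. At
the feasible point $z'$ it is at most $J(x_+,z')$. Its Hessian is uniformly
bounded on the convex hull of $\Sigma$. Hence
\[
V(x_+)\le J(x_+,z')+\tilde C\norm{z'-\bar z(x_+)}^2 .
\]
By \eqref{eq:sampD} and Lipschitz continuity,
$\norm{z'-\bar z(x_+)}\le\tilde CT(\norm{\bar\xi}+E)$. In the same way,
\[
\norm{\zeta-\bar\zeta(x_+)}\le E+\tilde CT(\norm{\bar\xi}+E),
\]
which is at most $\hat r$ for small $T$. Set $\kappa_1:=(1+\kappa)/2$. Using
\eqref{eq:sandwich}, \eqref{eq:sampJ} and the contraction, we find constants
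$\mu_1,\mu_2>0$, independent of $\bar E$, such that for small $T$
\begin{align*}
V_+&\le(1-T\bar a)V+T\mu_1E^2,\\
E_+&\le\kappa_1E+T\mu_2V^{1/2}.
\end{align*}
These are the coupled contractions of \cite{Zanelli2019}. Invariance follows
by choosing first $\mu_1\bar E^2\le\bar a\bar V$ and then
$T\mu_2\bar V^{1/2}\le(1-\kappa_1)\bar E$. By convexity,
$E_+^2\le\kappa_1E^2+T^2\mu_2^2V/(1-\kappa_1)$. Therefore, for small $T$,
\[
V_++E_+^2\le(1-T\bar a/2)(V+E^2).
\]
In particular $(x,\bar z(x))\to0$ along every trajectory. Compactness and
continuity give $0\in X_{\bar V}$ and $\bar z(0)=0$. Thus
$a_1\norm{x}^2\le V(x)\le\tilde C\norm{x}^2$, which proves exponential
stability. The constraints hold by Proposition~\ref{prop:sampled}. \qed
\end{pf}

\subsection{Region of Attraction and Closed-Loop Cost}
It remains to compare \eqref{eq:nlp} with the undiscretized problem. Call a
continuous input on $[0,\infty)$ \emph{strictly admissible} for $x$ if its
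state-input trajectory satisfies $g(y(t))<0$ for all $t$ and $y(t)\to0$. Let
$V_\infty(x)$ be the infimum of $\int_0^\infty l(y(t))\,\mathrm{d}t$ over
these inputs, with $V_\infty(x)=\infty$ if there is none.

\begin{thm}\label{thm:region}
Let Assumptions~\ref{ass:data} and~\ref{ass:stab} hold, and let $X_0$ be a
compact set of states that each have a strictly admissible input. There are
$r$ and $\bar T_f$ such that, for every $T_f\ge\bar T_f$ and every grid with
$\tau$ below a threshold depending on $T_f$, condition \eqref{eq:design}
holds and $X_0\subseteq\mathbb{X}$. If $W$ is continuous and $W>V_\infty$ on
$X_0$, these choices can be made such that also $V^*\le W$ on $X_0$.
\end{thm}
\begin{pf}
We treat the case in which $W$ is given. Otherwise, omit all inequalities
that involve $W$.

For $\hat x\in X_0$, choose a strictly admissible input of cost below
$W(\hat x)$. As $y(t)\to0$, there is a time $\hat t$ such that, for
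$x=\hat x$,
\begin{gather*}
g(y(t))<0\ \text{ on }[0,\hat t\,],\qquad m(y(\hat t))<\bar m,\\
\int_0^{\hat t}l(y(t))\,\mathrm{d}t+m(y(\hat t))<W(x).
\end{gather*}
These strict inequalities persist if the input on $[0,\hat t\,]$ is replaced
by a smooth and uniformly close one. They then also hold for all $x$ in a
small closed ball around $\hat x$. For $t\ge\hat t$, continue each
trajectory with $\dot y=f^K(y)$. By \eqref{eq:term1}, both $m(y(t))$ and
$m(y(t))+\int_0^tl$ are nonincreasing from then on.

Finitely many of these balls cover $X_0$. Hence there are
$R,\varepsilon,\bar T_f>0$ such that every $x\in X_0$ has a trajectory with
a Lipschitz input, $\norm{(y,\dot u)}_\infty\le R$ and
$g(y)\le-\varepsilon$, which satisfies, for all $T_f\ge\bar T_f$,
\begin{gather*}
m(y(T_f))\le\bar m-\varepsilon,\\
\int_0^{T_f}l(y(t))\,\mathrm{d}t+m(y(T_f))\le W(x)-\varepsilon .
\end{gather*}
Set $r:=2R+2$, so that $r_*=1$ and $b_k\ge R+1$. Fix $T_f$, and with it
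$\gamma$ and $c$. Condition \eqref{eq:design} holds for $\tau\le c/r^2$.

Take $u_k:=u(t_k)$. Then $\norm{v_k}_\infty\le R$ for $k<N$. The local error
of the Euler method is $O(h_k^2)$, so Gronwall's inequality gives
$\max_k\norm{y_k-y(t_k)}=O(\tau)$, uniformly in $x\in X_0$ and in the grid.
The quadrature error, the back-offs and the added cost terms are also
$O(\tau)$. For small $\tau$, the plan is therefore feasible and costs at
most $W(x)$. \qed
\end{pf}

By Theorems~\ref{thm:main} and~\ref{thm:region}, one QP per sample
stabilizes all of $X_0$, with closed-loop cost at most $W(x)$, provided that
$T$ is short and the initial guess is feasible with cost at most $W(x)$.
When $V_\infty$ is continuous on $X_0$, the function $W$ can be taken
uniformly close to it.

\section{Linear Systems and Illustrative Example}
For linear dynamics and convex data, the fractional shift is exact. If the
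model is adapted to the sampling time, then back-offs, additional bounds and
the rate penalty can all be dropped. Let $\phi$ be linear, set
$\phi_T(x,u):=(\psi(T;x,u)-x)/T$, and consider
\begin{equation}\label{eq:lin}
\begin{aligned}
\min_{u_0,\dots,u_{N-1}}\quad&\sum_{k<N}h_kl(s_k,u_k)+m_f(s_N)\\
\text{s.t.}\quad&s_0=x,\quad s_{k+1}=s_k+h_k\phi_T(s_k,u_k),\\
&(s_k,u_k)\in\mathbb{Y},\ k<N,\quad s_N\in\mathbb{X}_f .
\end{aligned}
\end{equation}
The assumptions of the earlier sections are not needed here.

\begin{prop}\label{prop:linear}
Let $\phi$ be linear, let $\mathbb{Y}$ and $\mathbb{X}_f$ be convex sets,
and let $l$ and $m_f$ be convex functions with $l(y)\ge a\norm{y}^2$ for
some $a>0$ and $m_f\ge0$. Suppose that every $s\in\mathbb{X}_f$ has an input
$u$ with $(s,u)\in\mathbb{Y}$, $\psi(T;s,u)\in\mathbb{X}_f$ and
\[
m_f(\psi(T;s,u))+Tl(s,u)\le m_f(s).
\]
Take any grid with $h_{\min}\ge T$. Then every feasible plan for $x$ yields
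a feasible plan for $\psi(T;x,u_0)$ whose cost is lower by at least
$Tl(x,u_0)$. Any controller that starts from a feasible plan, and always
selects a feasible plan at least as good as this one, satisfies the
constraints at the sampling instants and steers the state to zero.
\end{prop}
\begin{pf}
Let $u_N$ be the input assigned to $s_N$. Define
$y_k':=(1-\theta_k)y_k+\theta_ky_{k+1}$ for $k<N$, with $\theta_k=T/h_k$,
and $s_N':=\psi(T;s_N,u_N)$. Then $s_k'=s_k+T\phi_T(y_k)$ for all $k\le N$.
In particular $s_0'=\psi(T;x,u_0)$. By linearity,
\begin{align*}
s_{k+1}'-s_k'&=h_k\phi_T(y_k)+T\phi_T(y_{k+1}-y_k)\\
&=h_k\phi_T(y_k').
\end{align*}
Convexity gives $y_k'\in\mathbb{Y}$ and
\[
\sum_{k<N}h_kl(y_k')\le\sum_{k<N}h_kl(y_k)+T\big(l(y_N)-l(y_0)\big).
\]
Adding the terminal inequality proves the decrease. Along the closed loop,
the values $Tl(x,u_0)$ are therefore summable, and $(x,u_0)\to0$. \qed
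\end{pf}

As an example, take the double integrator used in \citep{Zanelli2019}, with
position $x_p$, velocity $x_v$ and $l(y)=\norm{y}^2$, and add the bound
$|u|\le1$.

\emph{Exact integration can lose feasibility.} Impose also $x_p\le1$.
Consider the usual discretization with piecewise constant inputs, exact
integration and constraints at the nodes. From $x=(1,h_0/2)$, the input
$u_0=-1$ leads to $s_1=(1,-h_0/2)$. Thus $x$ is feasible whenever the
remaining horizon can steer $s_1$ admissibly into the terminal set. Yet, for
every $T<h_0$ and every admissible input, the next sampled position is at
least $1+T(h_0-T)/2>1$. Problem \eqref{eq:lin} rejects this state, and by
Proposition~\ref{prop:linear} it remains feasible from every state that it
accepts.

\emph{A geometric grid needs exponentially fewer intervals.} Keep only the
input bound, and let $\mathbb{X}_f=\{0\}$, $m_f=0$, $N\ge2$ and $h_k=2^kT$.
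Write $\bar h:=2^{N-2}T$. In the coordinates $(w,x_v)$, with
$w:=x_p-Tx_v/2$, one step of the model in \eqref{eq:lin} adds $h_k(x_v,u_k)$
to the state. The origin is therefore reached with $u_k=0$ for $k<N-2$ and
\[
u_{N-2}=\frac{\nu-x_v}{\bar h},\qquad u_{N-1}=-\frac{\nu}{2\bar h},
\]
where $\nu:=-\big(x_p+(2\bar h-\frac32T)x_v\big)/(2\bar h)$. Both inputs are
admissible if $|x_p|\le\bar h^2$ and $|x_v|\le\bar h/4$, because then
$|\nu|\le\frac34\bar h$. So $N$ intervals give recursive feasibility and
convergence on this box. A uniform grid with step $T$ needs at least
$2^{N-4}$ intervals merely to bring the velocity $\bar h/4$ to zero.

\section{Conclusions and Outlook}
For smooth, compactly constrained systems with a strictly feasible
equilibrium and a stabilizable linearization, a tightened Euler
discretization admits a shift by any small fraction of an interval, on every
fixed grid. Its objective is then a Lyapunov function for the
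system-optimizer dynamics with one QP per sample. This holds on the whole
feasible set, without regularity of the solutions or a convergence rate of
the optimizer.

The results are nominal, neglect the computational delay and need a feasible
initial guess. The admissible sampling time depends on the grid. The
constants $\gamma$ and $c$ come from a Gronwall estimate and will be
conservative for long horizons. Sharper constants based on prestabilizing
feedback, and discretizations of higher order with the same guarantees,
remain open.

\end{document}
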